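# The Sample Complexity of Unlabeled Principal Component Analysis at High Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled principal component analysis (UPCA) asks for an $r$-dimensional subspace of $\mathbb R^m$, given points of it that have each had their coordinates permuted. Yao, Peng and Tsakiris showed that $r+1$ generic noiseless points suffice. We determine how much harder the problem becomes under Gaussian noise of large standard deviation $\sigma$. The governing quantity is the least degree $\delta$ of a polynomial vanishing on all permutations of a generic subspace. We prove that
$$\delta=\Big(\frac{3}{2\pi^2}+o(1)\Big)\,r^2\log^2 r\qquad\text{for } m\ge r^7,$$
and that $\delta$ has this order whenever $m\ge r^{2+\eta}$. If the density of the points inside the subspace is unknown, no estimator is consistent with $o(\sigma^{2\delta})$ points. This holds even when 99% of the points are unpermuted, whereas $n\gg\sigma^4$ points suffice when all of them are. For $r^4\le m\le 2^r$ we give an estimator that matches the exponent up to an absolute constant. In that range the sample complexity is therefore $\sigma^{\Theta(r^2\log^2 r)}$.

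## 1. Introduction

Principal component analysis (PCA) estimates an $r$-dimensional subspace $S^*\subset\mathbb R^m$ from $n$ corrupted points of it. Under Gaussian noise of large standard deviation $\sigma$, it is enough to estimate second moments, so $n\gg\sigma^4$ points suffice. The exponent $4$ does not depend on the rank, and the distribution of the points inside $S^*$ need not be known.

Record linkage and data anonymization bring a second corruption, in which the coordinates of each point are shuffled. Yao, Peng and Tsakiris (2024) introduced this problem as *Unlabeled Principal Component Analysis* (UPCA). They proved that a generic matrix of rank $r<\min\{m,n\}$ is determined by its shuffled columns, up to a permutation of its rows. They also described the solutions by power-sum equations, and gave an algorithm for the case where many columns share a *dominant* permutation. They named robustness to noise as an obstacle to solving their equations in practice.

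We show that noise is an obstacle for every method, with or without a dominant permutation. High noise hides moments of high order. Moments of low order locate $S^*$ only through polynomials that vanish on all permutations of $S^*$, because an unknown density can absorb any other small change. A dimension count produces such a polynomial in degree about $\frac{3}{2\pi^2}r^2\log^2 r$. Our main task is to prove that none appears substantially earlier.

### 1.1 Related Work

Three lines of work meet in this paper.

#### 1.1.1 Unlabeled Sensing and Unlabeled PCA

In unlabeled sensing the subspace is known and one permuted point is to be restored (Unnikrishnan et al., 2018). Tsakiris et al. (2020) and Liang et al. (2023) study it through power sums. Lufkin et al. (2024) and Gong et al. (2026) find noise thresholds for a known Gaussian design as $m\to\infty$. For an unknown subspace, Tsakiris (2022) extends the noiseless uniqueness theorem of Yao et al. to permutations of all entries of the matrix. We know of no published lower bound for UPCA at high noise beyond the $\sigma^4$ inherited from PCA.

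#### 1.1.2 Estimation under Group Actions

When one signal is observed under random group elements and high noise, the sample complexity is $\sigma^{2d}$, where $d$ is the first order of moments that identifies it (Bandeira et al., 2020, 2023). For cyclic shifts, a non-uniform aperiodic law on the group lowers $d$ from $3$ to $2$ (Abbe et al., 2019). The closest model to ours is that of Landa and Shkolnisky (2020), who recover a low-rank Gaussian covariance from cyclically shifted samples using moments of order $4$.

We borrow the passage from matching moments to indistinguishability from this literature and from Wu and Yang (2020). The new part is the determination of the order.

#### 1.1.3 Vanishing Polynomials and Hitting Sets

Fitting a union of subspaces through its vanishing polynomials is the idea of generalized PCA (Vidal et al., 2005). Our question leads to the Hilbert function of an algebra generated by general forms, a topic raised by Boij and Conca (2018) for forms of equal degree.

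We exclude relations by building a hitting set, in the sense of polynomial identity testing (Heintz and Schnorr, 1980). The construction uses four known ideas: sums of selectors (Shpilka and Volkovich, 2015), the product measure on integer partitions (Fristedt, 1993), variable-to-fixed-length coding (Tunstall, 1967), and the shared pointers of succinct data structures (Jacobson, 1989).

### 1.2 Contributions

**Theoretical contributions (Section 2)**

1. We find the least degree $\delta$ of an equation satisfied by all permutations of a generic low-dimensional subspace, with its leading constant (Theorem 3). We also give bounds for the other ranks (Proposition 4).
2. We prove that noisy UPCA needs on the order of $\sigma^{2\delta}$ points or more, however small the fixed positive fraction of permuted points is (Theorem 5). This exponent is exact for the task of ruling out a wrong subspace (Proposition 6).

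**Algorithmic contribution (Section 3)**

3. We give a two-stage estimator for arbitrary permutations whose exponent is $O(r^2\log^2 r)$ when $r^4\le m\le2^r$ (Theorem 7).

## 2. Theoretical Foundations

In this section we formulate the noisy problem, state the algebraic results, and draw their statistical consequences. All proofs are in Section 4. Throughout, $2\le r<m$, and logarithms are natural unless a base is shown.

### 2.1 Problem Formulation

Let $\mathcal P_m$ be the group of $m\times m$ permutation matrices, and let $\mathbb S(S)$ be the unit sphere of a subspace $S$. We observe
$$\tilde x_j=\Pi_jx_j+\sigma\xi_j,\qquad j=1,\dots,n. \tag{1}$$
The pairs $(\Pi_j,x_j)$ are independent draws from an unknown law $\nu$ on $\mathcal P_m\times\mathbb S(S^*)$. The $\xi_j\sim N(0,I_m)$ are independent of each other and of the pairs, and $\sigma\ge1$ is known. We allow only well-spread laws, so that the lower bound does not come from degenerate data.

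**Definition 1.** A law of $(\Pi,x)$ on $\mathcal P_m\times\mathbb S(S)$ is *admissible* if it has a continuous positive density, and the density of $x$ alone lies strictly between $1/2$ and $2$. Densities are taken with respect to uniform probability measures.

For example, let $x$ be uniform and, independently, let $\Pi$ be the identity with probability $1-\varepsilon$ and uniform otherwise. This is admissible for every $\varepsilon\in(0,1]$. It is the i.i.d. version of the synthetic data with dense permutations used by Yao et al.

A property holds for a *generic* subspace if it holds on a non-empty Zariski-open subset of the Grassmannian $\mathrm{Gr}(r,m)$. An estimator $\hat S$ is *consistent* if $\min_\Pi\theta_{\max}(\Pi S^*,\hat S)\to0$ in probability, where $\theta_{\max}$ is the largest principal angle.

**Definition 2.** The *noise exponent* $\kappa(m,r)$ is the infimum of all $\kappa$ for which some estimator, given $n=\lceil\sigma^\kappa\rceil$ points, is consistent as $\sigma\to\infty$ for generic $S^*$ and every admissible $\nu$.

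### 2.2 UPCA Has No Equations of Low Degree

Noiseless data from $S$ lie on the arrangement
$$\mathcal A(S)=\bigcup_{\Pi\in\mathcal P_m}\Pi S .$$
Let $\delta(S)$ be the least degree of a non-zero polynomial vanishing on $\mathcal A(S)$. Multiplying linear forms shows that $\delta(S)\le m!$.

Let the columns of $B$ be a basis of $S$, and let $c=(c_1,\dots,c_r)$ be variables. Then $\delta(S)>d$ exactly when the linear map
$$F\mapsto\big(F(\Pi Bc)\big)_{\Pi\in\mathcal P_m} \tag{2}$$
is injective on forms of degree $d$. This is a Zariski-open condition. Hence $\delta(S)$ takes its largest value at generic $S$. We call this value $\delta(m,r)$.

**Theorem 3.** *The following hold as $r\to\infty$, uniformly in $m$.*

*(a) If $m\ge r^7$, then*
$$\delta(m,r)=\frac{3}{2\pi^2}\,r^2\big(\log r+O(\log\log r)\big)^2 .$$

*(b) For each fixed $\eta>0$, if $m\ge r^{2+\eta}$, then $\delta(m,r)=\Theta_\eta(r^2\log^2r)$.*

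So at low rank the degree barely depends on $m$, although the arrangement has $m!$ components. At high rank the number of components takes over.

**Proposition 4.** *Let $Z=(m!)^{1/(m-r)}$.*

*(a) Always $r+1\le\delta(m,r)\le mZ$.*

*(b) If $Z\ge32m^2$, then $\delta(m,r)\ge Z/16$. This applies when $r\ge0.51m$ and $m$ is large.*

*(c) $\delta(m,2)=5$ for all $m\ge10$.*

### 2.3 Noisy UPCA with Dominant Permutations

The degree $\delta$ limits every estimator, whatever its running time.

**Theorem 5.** *Let $S^*$ be generic, $\nu$ admissible on $S^*$, and $\eta>0$. Every $S$ in some Euclidean neighborhood of $S^*$ carries an admissible law $\nu'$ with the following properties.*

*(i) In suitable orthonormal coordinates on $S$ and $S^*$, the ratio of the densities of $\nu'$ and $\nu$ lies in $[1-\eta,1+\eta]$.*

*(ii) For all $n$ and all $\sigma\ge1$, the laws of the data (1) under $\nu$ and $\nu'$ are within total variation distance $14\sqrt n/\sigma^{\delta(m,r)}$.*

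*(iii) If $\Pi$ is uniform and independent of $x$ under $\nu$, the same is true under $\nu'$.*

*In particular, $\kappa(m,r)\ge2\delta(m,r)$.*

By (i), a permutation that is dominant under $\nu$ stays dominant under $\nu'$. So the bound holds even under the promise that $\mathbb P(\Pi=I_m)>1-\varepsilon$, for any fixed $\varepsilon>0$. It therefore applies to the pipeline of Yao et al., with any outlier-robust PCA method in its first stage. Already for a plane in $\mathbb R^{10}$, the exponent rises from $4$ to at least $10$.

The exponent in (ii) is the best possible.

**Proposition 6.** *Let $S^*$ be generic and $\delta=\delta(m,r)$. For generic $S$, some form $F$ of degree $\delta$ vanishes on $\mathcal A(S)$ but not on $\mathcal A(S^*)$. Let $\nu$ be a law on $S^*$ outside the hyperplane $\mathbb E_\nu F(\Pi x)=0$. If $n/\sigma^{2\delta}\to\infty$, then $\nu$ can be tested against all laws on $S$ with error probabilities tending to zero.*

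## 3. A Two-Stage Estimator

Ruling out one subspace is easier than finding the right one. We now show that finding it costs only a constant factor in the exponent.

**Stage-I: symmetric moments.** For a polynomial $F$, put $F^\sigma(y)=\mathbb E\,F(y+\mathrm i\sigma\xi')$ with $\xi'\sim N(0,I_m)$. This is a real polynomial. The law of $\xi+\mathrm i\xi'$ is invariant under multiplication by unit complex numbers. Hence, for $\|z\|\le1$,
$$\mathbb E\,F^\sigma(z+\sigma\xi)=F(z),\qquad \mathbb E\,F^\sigma(z+\sigma\xi)^2\le C_F\,\sigma^{2\deg F}. \tag{3}$$
Fix an integer $d$ and a basis of the symmetric polynomials of degree at most $6d$. Let $\hat M$ be the vector of averages $\frac1n\sum_jF^\sigma(\tilde x_j)$, as $F$ ranges over this basis.

**Stage-II: subspace fitting.** Let $\mathcal K$ be the set of pairs $(S,M)$ with $S\in\mathrm{Gr}(r,m)$, where $M$ lists the expectations of the same basis under some probability measure on $\mathbb S(S)$ that is at least half the uniform one. The set $\mathcal K$ is compact. Select, measurably, a pair in $\mathcal K$ minimizing $\|M-\hat M\|$, and return its subspace $\hat S$.

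**Theorem 7.** *Let $r$ be large and $r^4\le m\le2^r$. There is $d=O(r^2\log^2r)$ such that $\hat S$ is consistent whenever $n/\sigma^{12d}\to\infty$, for generic $S^*$ and every admissible $\nu$.*

Theorems 3, 5 and 7 together give the following.

**Corollary 8.** *For $r^4\le m\le2^r$ and large $r$, we have $\kappa(m,r)=\Theta(r^2\log^2r)$ with absolute constants. For all $m\ge r^7$, we have $\kappa(m,r)\ge(3/\pi^2-o(1))\,r^2\log^2r$. Both statements remain true if only laws with $\mathbb P(\Pi=I_m)>1-\varepsilon$ are allowed.*

These results have limits. We do not determine the leading constant of $\kappa$, nor the order of $\delta$ for $r$ between about $\sqrt m$ and $m/2$. Stage-II is not claimed to be computationally efficient. Finally, Theorem 5 uses the fact that $\nu$ is unknown, and its neighborhood depends on $S^*$ and $\nu$, though not on $\sigma$ or $n$. It rules out consistency, but not coarse approximation.

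## 4. Proofs

Write $L=\log r$ and $p_k(z)=z_1^k+\dots+z_m^k$. For an $m\times r$ matrix $B$ with rows $b_i^\top$, put
$$f_k(c)=p_k(Bc)=\sum_{i=1}^m(b_i^\top c)^k .$$
Let $g=(g_1,g_2,\dots)$ be forms in $c$, with $g_k$ zero or of degree $k$. Denote by $R_d(g)$ the span of the products $\prod_kg_k^{\alpha_k}$ with $\sum_kk\alpha_k=d$. The number of these products is the number $\mathrm{par}(d)$ of partitions of $d$. They lie in the space of forms of degree $d$, whose dimension is $N_d=\binom{d+r-1}{r-1}$. Note that $R_d(f)$ consists of the restrictions to the column space of $B$ of the symmetric forms of degree $d$.

### 4.1 Two Reductions

The first lemma reduces all equations to symmetric ones.

**Lemma 9.** *Let $B$ be a basis matrix of $S$ with distinct rows. If $m\ge2d$ and $\dim R_d(f)=\mathrm{par}(d)$, then $\delta(S)>d$.*

*Proof.* Otherwise a non-zero form $F$ of degree $d$ vanishes on $\mathcal A(S)$. After relabeling the variables, some monomial of $F$ involves only $z_1,\dots,z_d$. Average $F$ over the permutations of $z_{d+1},\dots,z_m$. That monomial survives, so the average is non-zero, and it still vanishes on $\mathcal A(S)$.

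By the fundamental theorem on symmetric polynomials, the average can be written as
$$\sum_\gamma z_1^{\gamma_1}\cdots z_d^{\gamma_d}\,P_\gamma(p_1,\dots,p_d),$$
where $P_\gamma$ is homogeneous of degree $d-|\gamma|$ when its $k$th variable has weight $k$.

The polynomial $\sum_\gamma u^\gamma P_\gamma(f_1,\dots,f_d)$, in variables $u_1,\dots,u_d$ over the field $\mathbb R(c)$, thus vanishes whenever the $u_i$ are distinct members of $\{b_1^\top c,\dots,b_m^\top c\}$. Once the earlier variables are fixed, each variable has at least $m-d+1>d$ possible values. Eliminating the variables from last to first gives $P_\gamma(f)=0$ for all $\gamma$. Some $P_\gamma$ is non-zero. Then $f_1^{|\gamma|}P_\gamma(f)=0$ is a non-trivial linear relation among the products spanning $R_d(f)$, a contradiction. ∎

The second lemma lets us replace the power sums by forms of our choice.

**Lemma 10.** *Let $g_1=c_1$. For $2\le k\le d$, let $g_k=c_1^{k-w_k}h_k$, where $2\le w_k\le k$ and $h_k=\sum_{i=1}^{s_k}\ell_{k,i}^{\,w_k}$ for complex linear forms $\ell_{k,i}$. If $m\ge1+\sum_kw_ks_k$, then $\dim R_d(f)\ge\dim R_d(g)$ for generic real $B$.*

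*Proof.* The conclusion asks that some minor, which is an integer polynomial in $B$, be non-zero. So it is enough to find one complex $B$.

Let $\tau,\omega>0$. We specify the rows of $B$ as linear forms. One row is $c_1$. For every $2\le j\le d$, every $i\le s_j$ and every $w_j$th root of unity $\zeta$, include the row
$$\omega^{2j}\Big(c_1+\zeta\,(\tau\omega^{-j^2})^{1/w_j}\,\ell_{j,i}\Big).$$
The remaining rows are zero. Summing over $\zeta$ removes every power of $\ell_{j,i}$ whose exponent is not divisible by $w_j$. Hence, for fixed $\omega$,
$$f_k=a_kc_1^k+\tau\sum_{j:\,w_j\le k}w_j\binom{k}{w_j}\omega^{2kj-j^2}c_1^{k-w_j}h_j+O(\tau^2),$$
with $a_k>0$ independent of $\tau$. Also $f_1=a_1c_1$ exactly. So $R_d(f)=R_d(\tilde f)$, where $\tilde f_1=c_1$ and
$$\tilde f_k=\frac{f_k-a_kc_1^k}{\tau\,w_k\binom k{w_k}\,\omega^{k^2}}\qquad(k\ge2).$$
Let $\tau\to0$ and then $\omega\to\infty$. The $j$th term carries the factor $\omega^{-(k-j)^2}$, so $\tilde f_k\to g_k$. The lemma follows because rank is lower semicontinuous. ∎

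To bound $s_k$, recall that $w$th powers of linear forms span all forms of degree $w$. So a complex form of degree $w$ in $s$ variables is a sum of at most $\binom{w+s-1}{s-1}$ such powers.

### 4.2 Proof of Theorem 3

**The upper bound.** Take $d=\lceil\frac3{2\pi^2}r^2(L+3\log L)^2\rceil$. For large $r$ we have $d\le r^2L^2\le m$, so the symmetric forms of degree $d$ have dimension $\mathrm{par}(d)$. Hardy and Ramanujan (1918) proved that $\mathrm{par}(d)\sim e^{\pi\sqrt{2d/3}}/(4\sqrt3\,d)$. Therefore
$$\log\mathrm{par}(d)\ge r(L+3\log L)-O(L),$$
while
$$\log N_d\le r\log\frac{e(d+r)}r\le r(L+2\log L+2).$$
Thus $\mathrm{par}(d)>N_d$. Some non-zero symmetric form of degree $d$ then vanishes on $S$, and hence on $\mathcal A(S)$. This proves the upper bounds in (a) and (b).

**Setup for the lower bounds.** Let
$$\Delta=\Big\{\alpha=(\alpha_2,\dots,\alpha_d)\in\mathbb Z_{\ge0}^{d-1}:\ \sum_kk\alpha_k\le d\Big\}.$$
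Given polynomials $G_2,\dots,G_d$ in $r-1$ variables with $\deg G_k\le k$, put $g_1=c_1$ and $g_k=c_1^kG_k(c_2/c_1,\dots,c_r/c_1)$. Then $\dim R_d(g)=\mathrm{par}(d)$ exactly when the products $G^\alpha=\prod_kG_k^{\alpha_k}$, $\alpha\in\Delta$, are linearly independent. When $G_k$ is a single variable, Lemma 10 applies with $w_k=s_k=2$.

For part (a), we store every partition of $d$ in $r-1$ integers, with almost no waste, so that each multiplicity is a polynomial of low degree in the stored integers.

**Lemma 11.** *Let $r$ be large, $W=\lfloor r/L\rfloor$ and $w=3W$. Suppose that*
$$H:=\pi\sqrt{2d/3}\le r(L-28\log L).$$
*There is a polynomial map $G=(G_2,\dots,G_d)$ on $\mathbb R^{r-1}$ whose image contains $\Delta$, with the following form. For $k\le w$, $G_k$ is a variable. For $k>w$, $G_k$ is a sum of at most $r$ polynomials of degree at most $w$, each in at most three variables.*

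*Proof.* View $\alpha\in\Delta$ as a multiset with $\alpha_k$ parts equal to $k$. Put $K=rL^3$, and note that $d\le r^2L^2$. We use disjoint sets of variables for three ranges of parts.

*Small parts, $k\le w$.* Give each such $k$ its own variable. This takes $O(r/L)$ variables.

*Large parts, $k>K$.* There are at most $d/K\le r/L$ such parts. Allocate $\lfloor r/L\rfloor$ triples of variables. Since $W^3>d$, a triple can hold one part as three digits in base $W$, or hold zero. By interpolation, the indicator that a triple holds $k$ agrees on $\{0,\dots,W-1\}^3$ with a polynomial of degree below $W$ in each variable. Let $G_k$ be the sum of these polynomials over all triples.

*Middle parts, $w<k\le K$.* Cut this range into intervals of at most $q=\lceil L^5\rceil$ integers, called *windows*. This can be done with $V\le r/L^2+1$ windows. Set
$$\beta=\frac{\pi}{\sqrt{6d}},\qquad\gamma_k=-\log(1-e^{-\beta k}),\qquad T=\log W-5\log q .$$
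For large $r$ we have $T\ge L-27\log L$. Comparing the sum with an integral gives
$$\beta d+\sum_{k\ge1}\gamma_k\le\beta d+\frac{\pi^2}{6\beta}=H. \tag{4}$$

For a non-empty multiset $\mu$ inside one window, with sum of parts $|\mu|$, define
$$\mathrm{cost}(\mu)=\beta|\mu|+\sum_{\min\mu\le k<\max\mu}\gamma_k .$$
The empty multiset has cost zero. Summing over all $\mu$ with minimum $a$ and maximum $b$ gives
$$\sum_\mu e^{-\mathrm{cost}(\mu)}\le\prod_{a\le k<b}e^{-\gamma_k}\prod_{a\le k\le b}\frac1{1-e^{-\beta k}}=e^{\gamma_b}\le1+\frac1{\beta w}\le q .$$
So each pair $(a,b)$ accounts for at most $qe^T$ multisets of cost at most $T$. A window thus has at most $q^3e^T$ such multisets, including the empty one.

Call a multiset in a window a *word* if it is obtained from one of cost at most $T$ by adding at most one part. Each window has at most $(q+1)q^3e^T\le W$ words. Number them starting from $0$, with the empty word first. Number the windows from $0$ as well, noting that $V\le W$.

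Now take $\alpha\in\Delta$ and list its parts in each window in increasing order. Repeatedly remove the shortest initial segment of cost above $T$. If there is none, remove all that remains. Every segment is a word. The intervals $[\min\mu,\max\mu)$ of different segments are disjoint, so by (4) the total cost is at most $H$. In each window, only the last segment can have cost at most $T$. Hence the middle parts of $\alpha$ split into at most $H/T+V$ words.

We store these words in *batches*. A batch has one pointer variable, which holds the number of a window, and $Q=\lceil L\rceil$ data variables, each holding the number of a word in that window. A window with $s$ words needs $\lceil s/Q\rceil$ batches. So $\lfloor H/(TQ)+2V\rfloor$ batches suffice for every $\alpha$. Unused data variables hold $0$.

Let $\chi_k(y,y')$ be the multiplicity of $k$ in word $y'$ of window $y$, or zero if there is no such word. On $\{0,\dots,W-1\}^2$ this agrees with a polynomial of degree below $2W$. Define $G_k$ as the sum of $\chi_k(y,y')$ over all data variables $y'$, where $y$ is the pointer of the batch containing $y'$. At the stored values, $G_k=\alpha_k$.

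The total number of variables is at most
$$\Big(1+\frac1Q\Big)\frac HT+O\Big(\frac rL\Big)\le r\,\frac{L-28\log L}{L-27\log L}+O\Big(\frac rL\Big)\le r-\frac{r\log L}L+O\Big(\frac rL\Big),$$
which is at most $r-1$ for large $r$. ∎

**The lower bound in (a).** Take the largest $d$ allowed by Lemma 11. Suppose that $P(G)=0$ for a non-zero polynomial $P$ whose exponent vectors lie in $\Delta$. Then $P$ vanishes on the set $\Delta$.

Since $\Delta$ is closed under decreasing coordinates, we can write
$$P(u)=\sum_{\alpha\in\Delta}a_\alpha\prod_k\binom{u_k}{\alpha_k}.$$
Choose a coordinatewise minimal $\alpha$ with $a_\alpha\ne0$. Then $P(\alpha)=a_\alpha\ne0$, a contradiction. Thus $\dim R_d(g)=\mathrm{par}(d)$.

For $k>w$ we have $g_k=c_1^{k-w}h_k$, where $h_k$ is a sum of at most $r$ forms of degree $w$, each in four variables. So $s_k\le r\binom{w+3}3\le rw^3$. The number of rows required by Lemma 10 is at most
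$$1+drw^4\le1+81r^7/L^2\le r^7 .$$
Lemmas 10 and 9 now give $\delta(m,r)>d$, which proves (a).

**The lower bound in (b).** Here we use random monomials, which need fewer rows. We may assume $\eta\le1$. Reset the parameters to
$$\rho=\lfloor r/2\rfloor,\quad W=\lfloor r^{\eta/11}\rfloor,\quad w=10W,\quad X=\rho\log W,\quad d=\lfloor(X/20)^2\rfloor .$$
Give each $k\le w$ its own variable, and let $y_1,\dots,y_\rho$ be further variables. For $w<k\le d$, put $G_k=\prod_{i=1}^{10}y_{a(k,i)}^{\,t(k,i)}$. All the indices $a(k,i)\in\{1,\dots,\rho\}$ and exponents $t(k,i)\in\{1,\dots,W\}$ are uniform and independent.

Suppose that $G^\alpha=G^{\alpha'}$ for distinct $\alpha,\alpha'\in\Delta$. Then $v=\alpha-\alpha'$ is supported on $k>w$ and satisfies $\sum_kk|v_k|\le2d$ and $G^v=1$. Its support has size $u\le2\sqrt d\le X/10$.

We first count such vectors $v$. There are at most $\binom{2d}u/u!\le(2d)^u/u!^2$ supports of size $u$. For a support $k_1<\dots<k_u$, the number of choices of the $|v_{k_i}|$ is at most the simplex volume $(2d)^u/(u!\prod_ik_i)\le(2d)^u/u!^2$. Including signs, there are at most $(8e^4d^2/u^4)^u$ vectors.

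Fix $v$, and suppose that its $10u$ indices $a(k,i)$ take exactly $s$ distinct values. For $G^v=1$, each value must occur at least twice, so $s\le5u$. For such $s$, the probability of exactly $s$ values is at most $\binom\rho s(s/\rho)^{10u}\le e^s(s/\rho)^{5u}$. Given the indices, the $s$ exponents of $G^v$ are independent, and each vanishes with probability at most $1/W$. For $W\ge30$ this gives
$$\mathbb P(G^v=1)\le\sum_{s\ge1}\Big(\frac s\rho\Big)^{5u}\Big(\frac eW\Big)^s\le\max_{s>0}\Big(\frac s\rho\Big)^{5u}W^{-s/2}=\Big(\frac{10u}{eX}\Big)^{5u}.$$

Multiply by the count and use $d\le(X/20)^2$ and $u\le X/10$. The probability of any coincidence is at most $\sum_{u\ge1}(2e)^{-u}<1$. So for some choice the monomials $G^\alpha$ are distinct, and hence independent.

Each $G_k$ has degree at most $w$ and involves at most ten variables. Lemma 10 therefore needs at most $1+d(w+1)^{10}\le r^{2+\eta}$ rows for large $r$. With Lemma 9 we obtain $\delta(m,r)>d=\Omega(\eta^2r^2L^2)$. ∎

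### 4.3 Proof of Proposition 4

(a) Let $S$ be a coordinate subspace. Each monomial of degree at most $r$ survives restriction to some $\Pi S$, so $\delta(S)>r$.

For the upper bound, take $d=\lceil m(Z-1)\rceil\le mZ$. Then
$$\binom{d+m-1}{m-1}\Big/N_d=\prod_{i=r}^{m-1}\Big(1+\frac di\Big)>Z^{m-r}=m!,$$
so the map (2) has a kernel.

(b) Choose a prime $q$ with $Z/8<q\le Z/4$, so that $q>4m^2$. At least $7/8$ of the vectors $x\in\mathbb F_q^m$ have distinct coordinates and non-zero coordinate sum. The $m!$ permutations of such an $x$ are pairwise linearly independent.

Let $A$ be a uniformly random $(m-r)\times m$ matrix over $\mathbb F_q$. For such an $x$, the events $A\Pi x=0$ are pairwise independent. Their expected number is $m!/q^{m-r}\ge4$. By Chebyshev's inequality, at least one occurs with probability at least $3/4$.

The matrix $A$ fails to have full rank with probability at most $1/16$, and $\frac78\cdot\frac34-\frac1{16}>\frac12$. So the permutations of some $r$-dimensional subspace cover more than half of $\mathbb F_q^m$. By the Schwartz–Zippel lemma, a non-zero polynomial of degree at most $q/2$ vanishes on at most half of $\mathbb F_q^m$. Thus (2) is injective over $\mathbb F_q$ in degree $\lfloor q/2\rfloor$.

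Lift a basis of the subspace to the integers. A minor that is non-zero modulo $q$ is non-zero, so $\delta(m,r)\ge q/2\ge Z/16$.

(c) Since $\mathrm{par}(5)=7>6=N_5$, we have $\delta(m,2)\le5$. For $g=(c_1,\ c_2^2,\ c_1^2c_2,\ c_1c_2^3)$, the five products of degree $4$ are distinct monomials. Apply Lemma 10 with $h_2=c_2^2$, $h_3=c_1c_2$ and $h_4=c_2^3$. It needs $1+2+4+3=10$ rows. Lemma 9 then gives $\delta(m,2)>4$. ∎

### 4.4 Proofs of Theorem 5 and Proposition 6

Write $\delta=\delta(m,r)$, and assume that $\delta(S^*)=\delta$.

**Matching the moments.** Fix an orthonormal basis $B^*$ of $S^*$. Regard $\nu$ as a law of $(\Pi,c)$, where $x=B^*c$ and $\|c\|=1$.

Let $v(z)$ list the monomials of degrees $\delta-1$ and $\delta-2$ in $z\in\mathbb R^m$. On the unit sphere, every polynomial of degree below $\delta$ is a linear combination of these, as one sees by multiplying its terms by powers of $\|z\|^2$. For $B$ with orthonormal columns, set
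$$M(B)=\mathbb E_\nu\,v(\Pi Bc),\qquad\Gamma(B)=\mathbb E_\nu\,v(\Pi Bc)\,v(\Pi Bc)^\top .$$

The matrix $\Gamma(B^*)$ is invertible. Indeed, $\nu$ has full support, so a null vector gives a polynomial vanishing on all unit vectors of $\mathcal A(S^*)$. Its two homogeneous parts have opposite parity, so each vanishes on $\mathcal A(S^*)$. Both have degree below $\delta$, so both are zero.

For $B$ near $B^*$ we may therefore define
$$h(\Pi,c)=v(\Pi Bc)^\top\,\Gamma(B)^{-1}\big(M(B^*)-M(B)\big),\qquad\nu'=(1+h)\,\nu .$$
Then $\int v(\Pi Bc)\,d\nu'=M(B^*)$, and hence
$$\int F(\Pi Bc)\,d\nu'=\int F(\Pi B^*c)\,d\nu\qquad\text{whenever }\deg F<\delta. \tag{5}$$
Taking $F=1$ shows that $\nu'$ has mass one. As $B\to B^*$, the continuous function $h$ tends to zero uniformly. So for $B$ close enough, $\nu'$ is an admissible law on the column space of $B$, and it satisfies (i). Every subspace near $S^*$ has such a basis $B$.

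In the situation of (iii), replace $h$ by its average over $\Pi$. Both sides of (5) then depend only on the symmetrization of $F$. For symmetric $F$ the replacement changes neither side. So (5) still holds.

**Bounding the distance.** Let $P$ and $P'$ be the two laws of the noiseless point $\Pi x$, both translated by minus the mean of the first. They are supported in the ball of radius $2$. By (5), their moment tensors $M_k$ and $M'_k$ agree for $k<\delta$.

Let $\varphi$ be the density of $N(0,\sigma^2I_m)$, and put $p=P*\varphi$ and $p'=P'*\varphi$. Since $P$ has mean zero and second moment at most $1$, Jensen's inequality gives $p\ge e^{-1/2}\varphi$. Therefore
$$\begin{aligned}\chi^2(p'\,\|\,p)&\le e^{1/2}\int\frac{(p-p')^2}{\varphi}=e^{1/2}\iint e^{\langle z,z'\rangle/\sigma^2}\,d(P-P')(z)\,d(P-P')(z')\\&=e^{1/2}\sum_{k\ge\delta}\frac{\|M_k-M_k'\|^2}{k!\,\sigma^{2k}}\le e^{1/2}\sum_{k\ge\delta}\frac{4\cdot4^k}{k!\,\sigma^{2k}}\le\frac{4e^{9/2}}{\sigma^{2\delta}} .\end{aligned}$$
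The Kullback–Leibler divergence is at most $\chi^2$ and adds over independent samples. Pinsker's inequality now gives (ii), because $\sqrt{2e^{9/2}}<14$.

Finally, suppose an estimator is consistent on a non-empty Zariski-open set with $n=o(\sigma^{2\delta})$. Choose $S^*$ and a nearby $S$ in this set, with $\delta(S^*)=\delta$ and $S$ not a permutation of $S^*$. The estimator would distinguish $\nu$ from $\nu'$, contradicting (ii). Hence $\kappa(m,r)\ge2\delta$. ∎

**Proof of Proposition 6.** Let $J(S)$ be the space of forms of degree $\delta$ vanishing on $\mathcal A(S)$. Its dimension is always positive, and it is smallest at generic $S^*$. Fix a non-zero $F_0\in J(S^*)$. For generic $S$, the form $F_0$ does not vanish on $S$, so $J(S)\ne J(S^*)$. As $\dim J(S)\ge\dim J(S^*)$, there is some $F\in J(S)\setminus J(S^*)$.

By (3), the statistic $\frac1n\sum_jF^\sigma(\tilde x_j)$ has variance $O(\sigma^{2\delta}/n)$. Its mean is zero under every law on $S$ and is a fixed non-zero number under $\nu$. Chebyshev's inequality completes the proof. ∎

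### 4.5 Proof of Theorem 7

We first show that, in a degree of order $r^2L^2$, symmetric forms restrict to most of the forms on $S$.

**Lemma 12.** *For large $r$ there is $d$ with $3r(2r+2)\le d=O(r^2L^2)$ such that $\dim R_d(f)\ge\frac34N_d$ for all $m\ge r^4$ and generic $B$.*

*Proof.* Put
$$J=\lceil\log_2(2r)\rceil,\qquad D=(J+2)2^J,\qquad U=11JD,\qquad d=100Ur .$$
This $d$ is in the stated range. We choose monomials of pairwise distinct degrees, in three families. Below, $1\le b\le r$ and $0\le j<J$.

1. The powers $c_b^{\,r+b}$.
2. For each $(b,j)$, two powers $c_b^{\,k(b,j)}$ and $c_b^{\,k(b,j)+2^j}$ with degrees in $[(j+2)2^J,(j+3)2^J)$. This is possible because flipping binary digit $j$ splits this interval into $2^{J-1}\ge r$ pairs. All these degrees are below $D$.
3. For each $(b,j)$ and each *level* $1\le l\le J$, a monomial $c_b^{\,2^j}c_a^{\,k-2^j}$ with its own degree $k\in[lD,(l+1)D)$. The *partners* $a=a(b,j,l)\in\{1,\dots,r\}$ are uniform and independent.

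Every power $c_b^{\,t}$ with $t\ge JD$ is a product of monomials from families 1 and 2. To see this, divide $t-\sum_jk(b,j)$ by $r+b$. The remainder is below $2^J$. Take the larger power of pair $j$ if digit $j$ of the remainder is $1$, and the smaller power otherwise. The quotient gives the number of factors $c_b^{\,r+b}$.

Now fix a monomial $c^\alpha$ of degree $d$. Call $b$ *heavy* if $\alpha_b\ge U$, and *light* otherwise. Suppose that at most $r/10$ indices are light. For each $(b,j)$, let $l(b,j)$ be the first level whose partner is heavy. These levels all exist, except with probability at most $rJ\,10^{-J}=o(1)$.

For heavy $a$, let $Y_a$ be the sum of $l(b,j)$ over the pairs $(b,j)$ whose first heavy partner is $a$. The $rJ$ pairs contribute independently, and each contributes $l\ge1$ with probability at most $10^{1-l}/r$. Hence
$$\mathbb E\,e^{Y_a}\le\Big(1+\frac1r\sum_{l\ge1}e^l\,10^{1-l}\Big)^{rJ}\le e^{4J}.$$
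So $Y_a\le5J$ for all heavy $a$, except with probability at most $re^{-J}=o(1)$.

On these two events, $c^\alpha$ is a product of our monomials. For each light $b$, divide $\alpha_b$ by $r+b$, and use family 1 for the quotient. For each non-zero binary digit $j$ of the remainder, use the monomial of family 3 at level $l(b,j)$. This accounts exactly for the light variables. It takes at most $2DY_a\le10JD$ from the exponent of each heavy $a$. At least $JD$ of that exponent remains, and families 1 and 2 supply it.

For a uniformly random monomial of degree $d$, the probability $\mathbb P(\alpha_b=t)$ is non-increasing in $t$, and it equals $(r-1)/(d+r-1)$ at $t=0$. So each index is light with probability at most $Ur/d=1/100$. By Markov's inequality, at least $9/10$ of all monomials have at most $r/10$ light indices. Averaging over the partners, some choice makes at least $3/4$ of all monomials of degree $d$ into products of ours.

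Let $g$ consist of $g_1=c_1$, the chosen monomials, and zeros in the other degrees. There are $O(rL^2)$ chosen monomials, each of degree $O(rL^2)$ and in at most two variables. With $w_k=k$, Lemma 10 needs $O(r^3L^6)\le r^4$ rows. ∎

**Lemma 13.** *Let $r^4\le m\le2^r$, let $d$ be as in Lemma 12, and let $S$ be generic. Suppose that exactly the same symmetric polynomials of degree at most $3d$ vanish on $S$ and on $S'\in\mathrm{Gr}(r,m)$. Then $S'=\Pi S$ for some $\Pi\in\mathcal P_m$.*

*Proof.* Let $B,B'$ be bases of $S,S'$, with power sums $f_k,f'_k$. Besides Lemma 12, we impose two open conditions on $B$.

- The forms $f_1,\dots,f_r$ have no common complex zero other than $0$. By Newton's identities, this holds for a coordinate subspace.
- There are polynomials $\Lambda_i$ on $\mathbb R^r$ of degree at most $r$, with $\Lambda_i(b_i)=1$ and $\Lambda_i(b_j)=0$ for $j\ne i$. This holds when the rows are distinct points of $\{0,1\}^r$.

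Both conditions therefore hold generically.

By hypothesis, the rule $F(Bc)\mapsto F(B'c)$, for symmetric forms $F$, defines linear bijections $\psi:R_j(f)\to R_j(f')$ for $j\le3d$. They respect products of total degree at most $3d$.

We next transfer all forms of small degree. Put $K=2r+2$. For $k\le K$,
$$N_{d+k}/N_d\le e^{rK/d}\le e^{1/3}<3/2 .$$
Let $h$ be a form of degree $k$ with $1\le k\le K$. By Lemma 12, the map $(u,v)\mapsto hv-f_1^ku$ on $R_d(f)^2$ has a non-zero kernel. Since $f_1\ne0$, we obtain $h/f_1^k=u/v$ with $u,v\in R_d(f)$ and $v\ne0$. Define the rational function
$$\theta(h)=(f_1')^k\,\psi(u)/\psi(v).$$

After clearing denominators, an equality between two such fractions $u/v$ is an identity in $R_{2d}(f)$. A linear or multiplicative relation among three of them is an identity in $R_{3d}(f)$. The map $\psi$ preserves these identities. So $\theta$ is well defined, linear in each degree, and multiplicative up to degree $K$. Applying $\psi$ to $f_kv=f_1^ku$ also gives $\theta(f_k)=f'_k$. With $\phi=(\theta(c_1),\dots,\theta(c_r))$, we conclude that
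$$f_k(\phi)=f_k'\qquad(1\le k\le K). \tag{6}$$

The first condition on $B$ implies, by the Nullstellensatz and the graded Nakayama lemma, that each $c_a$ is integral over $\mathbb R[f_1,\dots,f_r]$. By (6), each rational function $\phi_a$ is then integral over $\mathbb R[c]$, so it is a polynomial. It is also homogeneous of degree one. Thus $\phi=Ac$ for a real matrix $A$. This matrix is invertible, because $f_2(Ac)=\|B'c\|^2$ is positive definite.

Replace $B'$ by $B'A^{-1}$, so that $f_k=f_k'$ for $k\le K$. Comparing coefficients shows that every polynomial of degree at most $2r+2$ has the same sum over the rows of $B$ as over the rows of $B'$. In particular,
$$\sum_j\Lambda_i(b_j')^2=1,\qquad\sum_j\Lambda_i(b'_j)^2\,\|b_j'-b_i\|^2=0 .$$
So each $b_i$ is a row of $B'$. The $m$ rows $b_i$ are distinct, and hence $B'=\Pi B$ for some $\Pi$. ∎

To finish the proof of Theorem 7, let $M^*$ be the vector of true symmetric moments. Then $(S^*,M^*)\in\mathcal K$. By (3), $\hat M\to M^*$ in probability when $n/\sigma^{12d}\to\infty$. The pair $(\hat S,M)$ selected in Stage-II satisfies $\|M-M^*\|\le2\|\hat M-M^*\|$.

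By compactness of $\mathcal K$, it remains to show that $(S',M^*)\in\mathcal K$ forces $S'$ to be a permutation of $S^*$. The measures defining $\mathcal K$ have full support on their spheres. So a symmetric form $F$ of degree at most $3d$ vanishes on $S'$ exactly when $M^*$ assigns expectation zero to $F^2$. The same criterion holds for $S^*$, and Lemma 13 applies. ∎
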